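# Marginal integration, self-concordance, dimension-free posterior approximation, and inference in the BTL model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (2025) studied why inference on one component of a $p$-dimensional parameter can succeed when the effective sample size $N$ is only logarithmic in $p$, although full-dimensional inference needs $N\gg p^2$. His explanation uses marginal optimization, smoothness in sup-norm, and diagonal dominance. We study marginal integration and prove a third-order analogue of Prékopa's theorem: if $V$ is self-concordant with a constant $\tau\le2$, then $-\log\int e^{-V(\theta,s)}ds$ is self-concordant with the same constant. The threshold $\tau=2$ is sharp. As a consequence, the Gaussian shape of a marginal posterior requires no condition on the nuisance dimension. With $N=4/\tau^2$, every $k$-dimensional marginal is within $6k/\sqrt N$ of a Gaussian law in total variation, and the probabilities of all rectangles are nearly Gaussian once $N\gg\log^5p$. In the Bradley–Terry–Luce (BTL) model, for every graph and all outcomes, the posterior of a score difference is Gaussian up to a constant times its own standard deviation.

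*AMS Subject Classification:* Primary 62F15, 62E17. Secondary 52A41, 90C25.

*Keywords:* critical dimension, marginal posterior, Prékopa's theorem, self-concordance, BTL model.

## 1 Introduction

Finite sample likelihood theory is governed by *critical dimension* conditions. Estimation of a parameter $\upsilon\in\mathbb R^p$ typically asks for $p\ll N$. The Laplace approximation of the posterior asks for $p^2\ll N$, and Katsevich (2023a) showed that this is necessary. Yet Gao, Shen and Zhang (2023) justified componentwise inference in the BTL model with $N$ polylogarithmic in $p$. Spokoiny (2025) derives such an effect for the maximum likelihood estimator (MLE) from two structural assumptions: smoothness in sup-norm and a diagonally dominant information matrix. This leaves open how the nuisance dimension affects a low-dimensional target when no such structure is present.

We answer this question for the shape of the posterior. Write $\upsilon=(\theta,s)$ with a target $\theta\in\mathbb R^k$ and a nuisance $s\in\mathbb R^q$, and let the posterior be proportional to $e^{-V}$. The nuisance can be removed by optimization, which gives $\min_sV(\theta,s)$, or by integration, which gives
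$$W(\theta)=-\log\int e^{-V(\theta,s)}\,ds .\tag{1.1}$$
Optimization preserves convexity. It also preserves *self-concordance* (Nesterov, 2018), that is, the bound
$$|\nabla^3V[h,h,h]|\le\tau\,\bigl(\nabla^2V[h,h]\bigr)^{3/2}.\tag{1.2}$$
Integration preserves convexity by the theorem of Prékopa (1973). For (1.2), one would expect a loss. Laplace's method adds $\frac12\log\det\nabla^2_{ss}V$ to the profile. This is a sum of $q$ terms, and its third derivative involves fifth derivatives of $V$. We show that there is no loss at all.

The closest statistical work is Spokoiny (2023). It approximates a marginal posterior by a Gaussian *mixture*, and passes to a single Gaussian under a dimension or orthogonality condition. Sáenz and Sur (2026) describe marginals in high-dimensional generalized linear models, and Rosa (2026) proves semiparametric Bernstein–von Mises theorems by Stein's method. If the Hessian stays between two multiples of a fixed matrix, dimension-free normal approximation is accessible by the methods of Naddaf and Spencer (1997) and Chatterjee (2009). The constants then depend on the ratio of the two multiples, which (1.2) does not control.

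In convex analysis, the nearest result is that log-Laplace transforms of log-concave measures satisfy (1.2) with $\tau=2$; see Nesterov and Nemirovski (1994) and Bubeck and Eldan (2019). We know of no earlier result on the preservation of (1.2) under (1.1).

### Contribution of the paper

**Marginal integration.** The main result, Theorem 4.1, says that $W$ inherits (1.2) with the same $\tau$ whenever $\tau\le2$. For every $\tau>2$, it can fail to be self-concordant with any constant. Theorem 4.4 is a companion result that covers smoothness in sup-norm.

**Semiparametric posterior approximation.** The marginal posterior is within $6k/\sqrt N$ of a single Gaussian law for every $q$. So the condition $p^2\ll N$ is replaced by $k^2\ll N$. The nuisance dimension affects only the center and covariance of this law. These can differ substantially from the MLE and the inverse information, so the result does not by itself give frequentist coverage.

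**Sup-norm bounds.** Under (1.2) alone, the posterior concentrates in sup-norm at the Gaussian rate if $N\ge\log p$. It is nearly Gaussian on all rectangles if $N\gg\log^5p$. Under structural assumptions of the kind used by Spokoiny (2025), we also identify the center and obtain frequentist coverage for $N\gg\log^2p$.

**Organization.** Section 2 treats marginal posteriors and Section 3 the sup-norm bounds. Section 4 presents the theory of marginal integration, and Section 5 applies it to the BTL model. Appendix A contains basic lemmas and Appendix B the longer proofs. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

## 2 Semiparametric posterior approximation

Let $\Pi\propto e^{-V}$ be a probability measure on $\mathbb R^p$, $p=k+q$, with mean $\bar\upsilon$, covariance $\Sigma$, and $\theta$-marginal $\Pi_\theta$. In applications, $-V$ is the log-likelihood plus the log-prior, and the data are fixed. Put $\|h\|_x^2=\nabla^2V(x)[h,h]$.

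**$(\mathcal S_\tau)$** *$V$ is $C^2$ with a positive definite Hessian on an open convex set, and is $+\infty$ elsewhere. If $V(x)<\infty$ and $\varrho=\tau\|h\|_x/2<1$, then $V(x+h)<\infty$ and*
$$(1-\varrho)^2\,\nabla^2V(x)\preceq\nabla^2V(x+h)\preceq(1-\varrho)^{-2}\,\nabla^2V(x).$$

This is the definition of self-concordance in Renegar (2001). For $V\in C^3$, it is equivalent to (1.2) together with $V\to\infty$ at the boundary of the domain. We define the effective sample size as
$$N=4/\tau^2 .$$
If $V=nV_0$ and $V_0$ satisfies the standard condition $(\mathcal S_2)$, then $N=n$.

### 2.1 Gaussian approximation of the marginal posterior

**Theorem 2.1.** *Assume $(\mathcal S_\tau)$ with $N\ge1$, and let $\hat\theta$ minimize $W$. Then, for every $q$,*
$$\operatorname{TV}\Bigl(\Pi_\theta,\ \mathcal N\bigl(\hat\theta,\nabla^2W(\hat\theta)^{-1}\bigr)\Bigr)\le\frac{6k}{\sqrt N}.\tag{2.1}$$
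*Moreover, for every $u\ne0$, the law of $\langle u,\upsilon\rangle$ is within $C/\sqrt N$ of $\mathcal N(\langle u,\bar\upsilon\rangle,u^\top\Sigma u)$ in total variation.*

*Proof.* By Theorem 4.1, $W$ satisfies $(\mathcal S_\tau)$. The rest is the log-Sobolev argument of Kasprzak, Giordano and Broderick (2022) and Katsevich (2023b), now applied in dimension $k$.

Normalize so that $\hat\theta=0$ and $\nabla^2W(0)=I$. We may assume $3k\tau\le1$. Let $\gamma$ be the standard Gaussian law and $\mathcal B=\{|z|\le1/\tau\}$. On $\mathcal B$ we have $\varrho=\tau|z|/2\le1/2$. Hence $\nabla^2W\succeq I/4$ there, and
$$|\nabla W(z)-z|\le|z|\int_0^1\bigl\{(1-t\varrho)^{-2}-1\bigr\}dt\le\tau|z|^2 .$$
The Bakry–Émery log-Sobolev inequality for $\Pi_\theta(\cdot\mid\mathcal B)$ gives
$$\operatorname{KL}\bigl(\gamma(\cdot\mid\mathcal B)\,\|\,\Pi_\theta(\cdot\mid\mathcal B)\bigr)\le2\tau^2k(k+2).$$
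Next, $\gamma(\mathcal B^c)\le k\tau^2$. The nonnegative function $\langle z,\nabla W(z)\rangle$ has mean $k$ under $\Pi_\theta$, by integration by parts. By (A.2), it is at least $2/(3\tau^2)$ outside $\mathcal B$. Thus $\Pi_\theta(\mathcal B^c)\le\frac32k\tau^2$. By Pinsker's inequality, the distance in (2.1) is at most
$$\tau\sqrt{k(k+2)}+\tfrac52k\tau^2\le3k\tau=6k/\sqrt N .$$

For the second claim, choose coordinates with $\theta=\langle u,\upsilon\rangle$ and apply Lemma A.3 with $\varepsilon=\tau$. ∎

**Example 2.1 (Gaussian graphical models).** Consider $n$ centered Gaussian observations whose precision matrix $K$ has a prescribed pattern of zeros. Under the $G$-Wishart prior with shape $\delta>2$, the posterior is proportional to $(\det K)^Ne^{-\operatorname{tr}(\Psi K)}$, where $N=(n+\delta-2)/2$ and $\Psi\succ0$. The function $-\log\det$ satisfies $(\mathcal S_2)$. Hence any $k$ free entries of $K$ are jointly within $6k\sqrt{2/n}$ of a Gaussian law. This holds for every graph, decomposable or not, and every number of variables.

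### 2.2 Local smoothness

Smoothness is often available only locally and in a fixed metric $D$, as in condition $(\mathcal T_3^*)$ of Spokoiny (2025). This suffices if the local set carries most of the posterior mass.

**Proposition 2.2.** *Let $\|\cdot\|_\circ$ be the Euclidean norm or the sup-norm, and let $D\succ0$, $r>0$. Suppose that on $\{\|D(\upsilon-\upsilon_0)\|_\circ<r+3/\tau\}$ the function $V$ is $C^3$ and*
$$\nabla^2V\succeq D^2,\qquad|\nabla^3V[h,h,h]|\le\tau|Dh|^3 .$$
*Put $\varepsilon=\Pi(\|D(\upsilon-\upsilon_0)\|_\circ>r)$. Then $\Pi$ is within $\varepsilon$ in total variation of a law satisfying $(\mathcal S_{3\tau})$. In particular, $\Pi_\theta$ is within $9k\tau+\varepsilon$ of a Gaussian law.*

The product $\tau r$ need not be small.

### 2.3 Semiparametric bias and the critical dimension

Take $V(\theta,s)=\theta-N\log(\theta-|s|^2)$, which satisfies $(\mathcal S_\tau)$ with $\tau=2/\sqrt N$. The marginal law of $\theta$ is Gamma with shape $N+1+q/2$, so it is nearly Gaussian for every $q$. The full-dimensional Laplace approximation assigns to $\theta$ the law $\mathcal N(N,N)$, which is accurate only if $q^2\ll N$. The critical dimension thus appears through a shift of the center.

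If the whole vector $(\theta,s)$ is taken as the target, the same example shows that the order $k/\sqrt N$ in (2.1) is attained.

## 3 Sup-norm bounds for the posterior

### 3.1 Concentration and simultaneous approximation

Fix $m\ge3$ vectors $u_j$ normalized by $u_j^\top\Sigma u_j=1$. Standardized coordinates and standardized pairwise differences are the main examples.

**Theorem 3.1.** *Assume $(\mathcal S_\tau)$ with $N\ge1$. For all $\mathtt x>0$,*
$$\Pi\Bigl(\max_{j\le m}|\langle u_j,\upsilon-\bar\upsilon\rangle|>\sqrt{2\mathtt x}+\mathtt x/\sqrt N\Bigr)\le2m\,e^{-\mathtt x}.\tag{3.1}$$
*For every polytope $A=\{\upsilon:\langle u_j,\upsilon\rangle\le b_j,\ j\le m\}$,*
$$\bigl|\Pi(A)-\mathcal N(\bar\upsilon,\Sigma)(A)\bigr|\le C\Bigl(\frac{\log^5m}{N}\Bigr)^{1/6}.\tag{3.2}$$

Neither diagonal dominance nor smoothness in sup-norm is assumed. Simultaneous credible bands can therefore be computed from the first two posterior moments.

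### 3.2 Identification of the center

Consider the stochastically linear model $L(\upsilon)=f(\upsilon)+\langle\nabla\zeta,\upsilon\rangle$ with a flat prior. Here $f=\mathbb EL$ is concave and $C^3$ on $\mathbb R^p$, with maximizer $\upsilon^*$. Put
$$F=-\nabla^2f(\upsilon^*),\qquad D^2=\operatorname{diag}F,\qquad\varkappa=\|DF^{-1}D\|_{\infty\to\infty}.$$
If $\rho_1=\max_j\sum_{l\ne j}|F_{jl}|/(D_jD_l)<1$, then $\varkappa\le1/(1-\rho_1)$. This $\rho_1$ is the dual norm defined in Section 4.2 of Spokoiny (2025). The $\ell_2$ expression also used there bounds it from below, not from above, and we do not use it.

We impose sup-norm smoothness on a whole cube.

**$(\mathcal T_\infty)$** *For $\|D(\upsilon-\upsilon^*)\|_\infty\le6r$,*
$$|\nabla^3f(\upsilon)[h_1,h_2,h_3]|\le\tau\,\|Dh_1\|_1\|Dh_2\|_\infty\|Dh_3\|_\infty .$$

**Theorem 3.2.** *Assume $(\mathcal T_\infty)$ and $40\varkappa\tau r\le1$. On the event $\|DF^{-1}\nabla\zeta\|_\infty\le r$, the posterior $\Pi_j$ of each coordinate satisfies*
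$$\operatorname{TV}\Bigl(\Pi_j,\ \mathcal N\bigl(\upsilon_j^*+(F^{-1}\nabla\zeta)_j,\,(F^{-1})_{jj}\bigr)\Bigr)\le C\bigl(\varkappa\tau r^2+\sqrt\varkappa\,p\,e^{-r^2/(8\varkappa)}\bigr).$$

Suppose that $\varkappa$ is bounded and the event has probability tending to one for $r^2$ a large multiple of $\log(pN)$. The bound is then of order $\log(pN)/\sqrt N$. If this tends to zero and $(F^{-1}\nabla\zeta)_j/\sqrt{(F^{-1})_{jj}}$ is asymptotically standard normal, then $\Pi(\upsilon_j\le\upsilon_j^*)$ is asymptotically uniform. Equal-tailed credible intervals then have the nominal frequentist coverage.

## 4 Marginal integration

This section is deterministic. The function $W$ is defined by (1.1), and $e^{-V}$ is assumed integrable.

### 4.1 Preservation of self-concordance

**Theorem 4.1.** *If $V$ satisfies $(\mathcal S_\tau)$ with $\tau\le2$, then so does $W$.*

The class of such densities is closed under products and invertible affine maps. By the theorem, it is also closed under surjective linear images and convolutions.

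**Proposition 4.2.** *For every $\tau>2$, there is a function $V$ on $\mathbb R^2$ satisfying $(\mathcal S_\tau)$ for which $W$ satisfies no condition $(\mathcal S_{\tau'})$.*

*Proof.* Choose $\nu\in(1/2,1)$ with $2/\sqrt\nu\le\tau$, and set $V=s-\nu\log(s-\theta)-\nu\log(s+\theta)$. Then $\theta$ is the difference of two independent Gamma variables with shape $\nu+1$. By Fourier inversion, its density $\varphi$ satisfies, for small $\theta$,
$$\varphi''(\theta)-\varphi''(0)=\frac1{2\pi}\int\frac{\omega^2(1-\cos\omega\theta)}{(1+\omega^2)^{\nu+1}}\,d\omega\ge c\,|\theta|^{2\nu-1}.$$
Since $2\nu-1<1$, the function $W''$ is not Lipschitz near zero. ∎

For $\nu=1$, this example gives $W=|\theta|-\log(1+|\theta|)$ up to a constant. This function has equality in (1.2) with $\tau=2$ at every $\theta\ne0$.

### 4.2 Comparison with the Gamma law

Let $\Gamma_N$ be a Gamma variable with shape $N+1$, standardized to mean zero and variance one. It is the extremal marginal in every dimension.

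**Proposition 4.3.** *Assume $(\mathcal S_\tau)$ with $N\ge1$. Let $X=\langle u,\upsilon-\bar\upsilon\rangle$, where $\upsilon\sim\Pi$ and $u^\top\Sigma u=1$. Then $\mathbb Eg(X)\le\mathbb Eg(\Gamma_N)$ for all $g$ with $g'''\ge0$ for which both sides are defined. In particular,*
$$|\mathbb EX^3|\le2/\sqrt{N+1}\le\tau .\tag{4.1}$$

*Proof.* We count sign changes, following Karlin and Novikoff (1963). Let $e^{-W}$ and $e^{-W_0}$ be the densities of $X$ and $\Gamma_N$. By Theorem 4.1, $W$ satisfies $(\mathcal S_\tau)$. Hence $(W'')^{-1/2}$, extended by zero outside the domain, is $\tau/2$-Lipschitz on $\mathbb R$. Also $(W_0'')^{-1/2}=\tau(x-x_0)/2$ on the support $(x_0,\infty)$ of $\Gamma_N$. Therefore
$$d(x)=\tau(x-x_0)/2-W''(x)^{-1/2}$$
is nondecreasing. On the common domain it has the sign of $(W-W_0)''$.

Suppose that $e^{-W}-e^{-W_0}$ has signs $-,+,-,+$ at points $x_1<\dots<x_4$. Then $x_1>x_0$, and $W-W_0$ has signs $+,-,+,-$. If $W(x_1)<\infty$, the mean value theorem shows that $d$ is first positive and then negative, which is impossible. If $W(x_1)=\infty$, then $d(x_1)>0$. So $W-W_0$ is convex on $[x_2,x_4]$, which contradicts the signs $-,+,-$.

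The difference of the densities is orthogonal to $1,x,x^2$. Unless it vanishes, it changes sign at least three times. Its sign pattern must thus be exactly $+,-,+,-$. Subtract from $g$ its quadratic interpolant at the three change points. The result has the opposite pattern, and integration gives the claim. For (4.1), take $g(x)=x^3$ and use both $u$ and $-u$. ∎

### 4.3 Smoothness in sup-norm and invariant sets

Logistic likelihoods satisfy a different bound on the third derivative, introduced by Bach (2010). Let the target be scalar, and let $P$ be the projection onto the nuisance coordinates. Call $V$ *regular* if it is convex and smooth on $\mathbb R^p$, its derivatives of each order $\ge2$ are bounded, and $e^{-V}$ is integrable. Fix a nonempty compact convex set $\mathcal K\subset\{1\}\times\mathbb R^q$.

**$(\mathcal K_\tau)$** *For all $x,h\in\mathbb R^p$ and $w\in\mathcal K$, the vector $-P\nabla^2V(x)w$ belongs to the tangent cone of $\mathcal K$ at $w$, and*
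$$|\nabla^3V(x)[h,h,w]|\le\tau\,\nabla^2V(x)[h,h].$$

The first requirement says that linearized gradient descent in the nuisance variable does not leave $\mathcal K$. For $\mathcal K=\{1\}\times[-1,1]^q$, it follows from weak diagonal dominance of the Hessian, with no margin.

**Theorem 4.4.** *Let $V$ be regular and satisfy $(\mathcal K_\tau)$ for some $\tau>0$. Then $W\in C^2$, $W''>0$, and $\log W''$ is $\tau$-Lipschitz. If $\bar\theta$ and $\sigma^2$ are the mean and variance of $\Pi_\theta$, then*
$$\operatorname{TV}\bigl(\Pi_\theta,\mathcal N(\bar\theta,\sigma^2)\bigr)\le C\tau\sigma .$$

## 5 Inference for the Bradley–Terry–Luce model

There are $p$ items. Items $a<b$ are compared $n_{ab}\ge0$ times, and $a$ wins $S_{ab}$ of these comparisons. With $\phi(t)=\log(1+e^t)$, the log-likelihood is
$$L(\upsilon)=\sum_{a<b}\bigl\{S_{ab}(\upsilon_a-\upsilon_b)-n_{ab}\,\phi(\upsilon_a-\upsilon_b)\bigr\}.$$
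Spokoiny (2025) aims at results for arbitrary graphs, unequal counts, and an unbounded range of scores. The information matrix of this model is singular, so it has $\rho_1\ge1$. For the MLE on general graphs, Yang and Ma (2026) prove entrywise rates in terms of the spectral gap. Han, Luo and Xu (2026) prove asymptotic normality under a bounded range, a spectral gap much larger than $\log^2p$, and a balancing condition. The Gaussian shape of the posterior needs none of these.

Take the prior $\mathcal N(0,g^{-2}I)$, where $g=0$ stands for the flat prior on score differences.

**Theorem 5.1.** *Let the design and the outcomes be arbitrary, subject only to the posterior being proper. For $j\ne l$, let $\bar\theta$ and $\sigma^2$ be the posterior mean and variance of $\theta=\upsilon_j-\upsilon_l$. Then*
$$\operatorname{TV}\bigl(\Pi_\theta,\mathcal N(\bar\theta,\sigma^2)\bigr)\le C\sigma .$$

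*Proof.* Integrate out the average score, and parametrize the differences by setting $\upsilon_l=0$. The posterior then has the regular potential
$$V=-L+\frac{g^2}{2p}\sum_{a<b}(\upsilon_a-\upsilon_b)^2 .$$
Its Hessian is the form $\sum_{a<b}c_{ab}(h_a-h_b)^2$, where $c_{ab}=c_{ba}=n_{ab}\phi''(\upsilon_a-\upsilon_b)+g^2/p\ge0$.

Take $\mathcal K=\{w:\ w_j=1,\ w_l=0,\ 0\le w_a\le1\text{ for all }a\}$. For $a\ne j,l$,
$$-(\nabla^2V\,w)_a=\sum_{b\ne a}c_{ab}(w_b-w_a).$$
This is nonpositive if $w_a=1$ and nonnegative if $w_a=0$, which verifies the tangency requirement. Since $|\phi'''|\le\phi''$ and $|w_a-w_b|\le1$, condition $(\mathcal K_1)$ holds. Theorem 4.4 applies. ∎

The other scores need not be estimable: an item may have played a single game. By the Brascamp–Lieb inequality, $\sigma^2$ is at most the posterior mean of the effective resistance between $j$ and $l$ for the conductances $c_{ab}$. The order $\sigma$ is already attained for two items with very unequal numbers of wins, where the posterior is close to a log-Gamma law. If the scores are drawn from the prior, the interval $\bar\theta\pm z_{\alpha/2}\sigma$ has coverage within $C\,\mathbb E\sigma$ of $1-\alpha$.

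## A Self-concordant functions. Basic lemmas

We use the following standard facts; see Renegar (2001, Chapters 2–3) and Nesterov (2018, Chapter 5). Condition $(\mathcal S_\tau)$ is preserved by sums, addition of convex quadratics, restriction to affine subspaces, and the Legendre transform. It forces $V\to\infty$ at the boundary of the domain. Multiplying $V$ by $\beta$ replaces $\tau$ by $\tau/\sqrt\beta$. Finally, with $\varrho=\tau\|h\|_x/2$,
$$N\{\varrho-\log(1+\varrho)\}\le V(x+h)-V(x)-\langle\nabla V(x),h\rangle\le N\{-\varrho-\log(1-\varrho)\},\tag{A.1}$$
$$\langle\nabla V(x+h)-\nabla V(x),h\rangle\ge\|h\|_x^2/(1+\varrho).\tag{A.2}$$
The upper bound in (A.1) requires $\varrho<1$. Recall also that a convex $V$ with $0<\int e^{-V}<\infty$ satisfies $V(x)\ge a|x|-b$ for some $a,b>0$.

**Lemma A.1.** *Let $V$ satisfy $(\mathcal S_\tau)$ with $e^{-V}$ integrable. Then $V$ is the pointwise limit of regular, strongly convex functions $V_n$ that satisfy (1.2) and a common bound $V_n(x)\ge a|x|-b'$.*

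*Proof.* For $\varepsilon\le1$, set $V_\varepsilon=(V^*+\varepsilon|\cdot|^2/2)^*+\varepsilon|\cdot|^2/2$. This function is finite everywhere, satisfies $(\mathcal S_\tau)$, and has a Hessian between $\varepsilon I$ and $(\varepsilon+\varepsilon^{-1})I$. Its first term is the Moreau envelope of $V$. Hence $V_\varepsilon\to V$ pointwise and $V_\varepsilon\ge a|x|-b-a^2/2$.

Choose $\delta\le\varepsilon$ so small that $\nabla^2V_\varepsilon(y)\preceq(1+\varepsilon)\nabla^2V_\varepsilon(y')$ whenever $|y-y'|\le2\delta$. Let $\tilde V$ be the convolution of $V_\varepsilon$ with a symmetric mollifier of radius $\delta$. Then $0\le\tilde V-V_\varepsilon\le\varepsilon$, and $\tilde V$ satisfies (1.2) with the constant $\tau(1+\varepsilon)^{3/2}$. The functions $(1+\varepsilon)^3\tilde V$ with $\varepsilon=1/n$ have all the required properties. ∎

**Lemma A.2.** *Let finite functions $W_n$ satisfy $(\mathcal S_\tau)$ and converge pointwise to $W:\mathbb R^k\to(-\infty,\infty]$, where $0<\int e^{-W}<\infty$. Then $W$ satisfies $(\mathcal S_\tau)$.*

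*Proof.* By convexity, the convergence is locally uniform on the interior $O$ of the domain of $W$, and the gradients are locally bounded there. The lower bound in (A.1) then bounds the Hessians locally, and $(\mathcal S_\tau)$ makes them locally equi-Lipschitz. Hence $W_n\to W$ in $C^2_{\rm loc}(O)$.

The upper bound in (A.1) passes to the limit. It shows that $x+h\in O$ whenever $x\in O$ and $\tau\|h\|_x<2$. The Hessian comparison passes to the limit as well. A null vector of $\nabla^2W(x)$ would make $W$ affine on a whole line, which contradicts its linear growth. So the restriction of $W$ to $O$ satisfies $(\mathcal S_\tau)$ and blows up at $\partial O$. By convexity, $W=\infty$ on $\partial O$. ∎

**Lemma A.3.** *Let $W$ be convex on $\mathbb R$ and minimal at $0$, with $|\log W''(z)|\le2\varepsilon|z|$ for $|z|\le1/\varepsilon$. Then the law proportional to $e^{-W}$ is within $C\varepsilon$ in total variation of the Gaussian law with the same mean and variance.*

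*Proof.* We may assume that $\varepsilon$ is small and $W(0)=0$. For $|z|\le1/\varepsilon$, we have $|W(z)-z^2/2|\le C\varepsilon|z|^3$ and $W(z)\ge cz^2$. For larger $|z|$, convexity gives $W(z)\ge c|z|/\varepsilon$. Therefore
$$\int(1+z^2)\,\bigl|e^{-W(z)}-e^{-z^2/2}\bigr|\,dz\le C\varepsilon .$$
So the normalized law, its mean, and its variance are within $C\varepsilon$ of $\mathcal N(0,1)$, $0$, and $1$, respectively. ∎

## B Technical proofs

### B.1 Heat flow in the nuisance variable

Let $V$ be regular and let $Z$ be standard Gaussian. For $x=(\theta,s)$, define
$$U(t,x)=-\log\mathbb E\,e^{-V(x+\sqrt t\,PZ)} .$$
Since $e^{-V}$ is a Schwartz function, $U$ is smooth on $[0,\infty)\times\mathbb R^p$. We have $U(0,\cdot)=V$ and, by monotone convergence,
$$U(t,\theta,s)-\tfrac q2\log(2\pi t)\to W(\theta),\qquad t\to\infty.\tag{B.1}$$

By Prékopa's theorem, $U(t,\cdot)$ is convex. The same theorem shows that $\nabla^2V\succeq\alpha I$ implies $\nabla^2U\succeq\alpha(1+\alpha t)^{-1}I$.

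Let $\mu_{t,x}$ be the law on $x+\operatorname{range}P$ with density proportional to $\exp\{-V(y)-|y-x|^2/(2t)\}$. Write subscripts for directional derivatives. With moments taken under $\mu_{t,x}$,
$$U_{hh}=\mathbb EV_{hh}-\operatorname{Var}V_h,\qquad U_{hhh}=\mathbb EV_{hhh}-3\operatorname{Cov}(V_{hh},V_h)+\mathbb E(V_h-\mathbb EV_h)^3 .$$
The function $V_h$ is Lipschitz and $\mu_{t,x}$ is $t^{-1}$-strongly log-concave. So $\nabla^2U$ and $\nabla^3U$ are bounded on each strip $[0,T]\times\mathbb R^p$, and $\nabla U$ grows at most linearly there.

The heat equation for $e^{-U}$ reads $\partial_tU=\frac12\Delta_sU-\frac12|\nabla_sU|^2$. Introduce the operator
$$\square=\partial_t-\tfrac12\Delta_s+\langle\nabla_sU,\nabla_s\,\cdot\,\rangle .$$
Differentiation in fixed directions $h,w$ gives
$$\square U_{hh}=-|\nabla_sU_h|^2,\qquad\square U_{hhw}=-2\langle\nabla_sU_h,\nabla_sU_{hw}\rangle-\langle\nabla_sU_w,\nabla_sU_{hh}\rangle.\tag{B.2}$$

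### B.2 Proof of Theorem 4.1

We apply the maximum principle jointly in the point and the direction. Maximum principles for third derivatives are classical for Monge–Ampère equations; see Calabi (1958), and Hildebrand (2014) for the link with self-concordance.

First let $V$ be regular and strongly convex. For $h\ne0$, put
$$b=U_{hh},\qquad v=\nabla_sU_h,\qquad R(t,x,h)=U_{hhh}\,b^{-3/2}.$$
The function $R$ is odd in $h$, invariant under positive scaling of $h$, and bounded for $t\le T$. We must show that $R\le\tau$.

**Step 1: the equation at an extremal direction.** By (B.2),
$$\square U_{hhh}=-3\langle v,\nabla_sb\rangle,\qquad\square b^{3/2}=-\tfrac32b^{1/2}|v|^2-\tfrac38b^{-1/2}|\nabla_sb|^2 .$$
Apply the rule $\square(fg)=f\,\square g+g\,\square f-\langle\nabla_sf,\nabla_sg\rangle$ to $U_{hhh}=R\,b^{3/2}$. This gives
$$b^{3/2}\,\square R=-3\langle v,\nabla_sb\rangle+R\Bigl(\tfrac32b^{1/2}|v|^2+\tfrac38b^{-1/2}|\nabla_sb|^2\Bigr)+\tfrac32b^{1/2}\langle\nabla_sb,\nabla_sR\rangle .$$

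Suppose that $h$ maximizes $R(t,x,\cdot)$. The derivative in $h$ along any vector $e$ then vanishes, so $U_{hhe}=R\,b^{1/2}U_{he}$. Letting $e$ run over the nuisance coordinates yields $\nabla_sb=R\,b^{1/2}v$. At such a direction,
$$\square R=\frac{3|v|^2}{8b}\,R\,(R^2-4)+\frac3{2b}\langle\nabla_sb,\nabla_sR\rangle.\tag{B.3}$$
The first term is nonpositive for $0\le R\le2$. This is the origin of the threshold.

**Step 2: the maximum principle.** Fix $T$ and set $\psi=\varepsilon e^{Mt}(1+|x|^2)$ with $\varepsilon,M>0$. The function $R-\tau-\psi$ is negative at $t=0$, and also for large $|x|$ uniformly in $t\le T$.

Suppose it is not negative throughout $[0,T]$. By compactness, there is a first time $t>0$ at which its maximum over $x$ and unit vectors $h$ equals zero. At a maximizing point,
$$R=\tau+\psi,\qquad\nabla_sR=\nabla_s\psi,\qquad\square R\ge\square\psi .$$
Since $\psi$ does not depend on $h$, equation (B.3) applies at this point.

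Now $R>0$, and $R-2\le\psi$ because $\tau\le2$. Also $|\nabla_s\psi|\le\psi$. The bounds of Section B.1 therefore give
$$\square R\le C_1\psi,\qquad\square\psi\ge(M-C_1)\psi,$$
where $C_1$ depends on $V,T,p$ but not on $\varepsilon$ or $M$. For $M>2C_1$ this is a contradiction. Letting $\varepsilon\to0$ proves $R\le\tau$ for all times.

**Step 3: passage to the limit.** Each function $U(t,\cdot,0)$ satisfies $(\mathcal S_\tau)$. By (B.1) and Lemma A.2, so does $W$. For a general $V$, take $V_n$ from Lemma A.1. The corresponding $W_n$ converge pointwise to $W$ by dominated convergence, and Lemma A.2 applies again. ∎

### B.3 Proof of Theorem 4.4

We use Nagumo's theorem: a solution of a Lipschitz differential equation stays in a closed convex set if the vector field lies in the tangent cone at each point of the set.

**Step 1: the tangency requirement passes to $U$.** The mean of $\mu_{t,x}$ is $m_t(x)=x-tP\nabla U(t,x)$. It is the limit of the means of the Langevin diffusion
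$$dY_r=-P\{\nabla V(Y_r)+(Y_r-x)/t\}\,dr+\sqrt2\,P\,dB_r,\qquad Y_0=x .$$
Fix $w\in\mathcal K$, and let $Y'$ be the diffusion for $x+\delta w$ driven by the same Brownian motion. Then $\xi=(Y'-Y)/\delta$ solves
$$\dot\xi=-PH_r\,\xi+(w-\xi)/t,\qquad\xi_0=w,$$
where $H_r$ is an average of Hessians of $V$. For $\xi\in\mathcal K$, both terms lie in the tangent cone. So $\xi_r\in\mathcal K$ for all $r$.

Take expectations, let $r\to\infty$, and then let $\delta\to0$. We obtain $w-tP\nabla^2U(t,x)w\in\mathcal K$. Hence $-P\nabla^2U(t,x)w$ lies in the tangent cone at $w$.

**Step 2: the bound on the third derivative passes to $U$.** Fix $T,x,h$ and $w\in\mathcal K$. Start the Föllmer process and its linearizations from $x,h,w$:
$$dX_r=-P\nabla U\,dr+P\,dB_r,\qquad\dot h_r=-P\nabla^2U\,h_r,\qquad\dot w_r=-P\nabla^2U\,w_r .$$
Here the derivatives of $U$ are evaluated at $(T-r,X_r)$. By Step 1, $w_r\in\mathcal K$.

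By Itô's formula and (B.2), the process $\nabla^3U[h_r,h_r,w_r]$ has zero drift, while $\nabla^2U[h_r,h_r]$ has drift $-|P\nabla^2U\,h_r|^2$. Both processes are bounded. Thus
$$|U_{hhw}(T,x)|=\bigl|\mathbb E\,\nabla^3V(X_T)[h_T,h_T,w_T]\bigr|\le\tau\,\mathbb E\,\nabla^2V(X_T)[h_T,h_T]\le\tau\,U_{hh}(T,x).$$

**Step 3: conclusion.** By Gronwall's lemma, $e^{\tau|a|}U(T,\cdot)-U(T,\cdot+aw)$ is convex for every real $a$. By (B.1), so is $e^{\tau|a|}W-W(\cdot+a)$. As $W$ is not affine, each mollification of $W$ has a positive second derivative with a $\tau$-Lipschitz logarithm. The Arzelà–Ascoli theorem transfers this property to $W$.

Let $\ell=W''(\hat\theta)^{-1/2}$ at the mode $\hat\theta$. Within distance $\min(\ell,1/\tau)$ of the mode, $W$ exceeds its minimum by at most $e/2$. The maximum of the density is therefore at most $C/\min(\ell,1/\tau)$. Any density with variance $\sigma^2$ has maximum at least $c/\sigma$. Hence $\min(\tau\ell,1)\le C\tau\sigma$. Rescale by $\ell$ and apply Lemma A.3 with $\varepsilon=\tau\ell$. ∎

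### B.4 Proof of Proposition 2.2

Use the coordinates $x=D(\upsilon-\upsilon_0)$. Choose a smooth nonincreasing function $\eta$ on $[0,r+3/\tau]$ that equals $1$ on $[0,r]$, vanishes only at the right endpoint, and has $|\eta'|\le\tau/2$. Define $\Lambda$ by $\Lambda''=\eta^{-2}$ and $\Lambda(0)=\Lambda'(0)=0$. Then $\Lambda(|\cdot|)$ satisfies $(\mathcal S_\tau)$ on the line.

For the sup-norm, put $G(x)=\sum_j\Lambda(|x_j|)$. This function satisfies $(\mathcal S_\tau)$.

For the Euclidean norm, put $G(x)=\Lambda(\rho)$ with $\rho=|x|$. Split $h$ into its radial part $h_1$ and tangential part $h_2$. Then
$$G_{hh}=\Lambda''h_1^2+\frac{\Lambda'}{\rho}|h_2|^2,\qquad G_{hhh}=\Lambda'''h_1^3+\frac3\rho\Bigl(\Lambda''-\frac{\Lambda'}\rho\Bigr)h_1|h_2|^2 .$$
We have $\rho\le\Lambda'\le\rho\Lambda''$ and $\Lambda'\ge(2/\tau)(\eta^{-1}-1)$. Hence
$$0\le\Lambda''-\Lambda'/\rho\le\eta^{-2}-1\le\tau\Lambda'\sqrt{\Lambda''}.$$
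Write the two terms of $G_{hh}$ as $\alpha^2$ and $\beta^2$. Then $|G_{hhh}|\le\tau(\alpha^3+3\alpha\beta^2)\le\sqrt2\,\tau\,G_{hh}^{3/2}$.

In both cases set $\tilde V=V+G-|x|^2/2$. We have $\nabla^2\tilde V\succeq\nabla^2G\succeq I$, and $\tilde V$ blows up at the boundary. So it satisfies $(\mathcal S_{3\tau})$. Moreover $\tilde V\ge V$, with equality for $\|x\|_\circ\le r$. The two normalized laws thus differ by at most $\varepsilon$. The last claim follows from Theorem 2.1, and is trivial if $3\tau>2$. ∎

### B.5 Proof of Theorem 3.1

Proposition 4.3 with $g(x)=e^{\lambda x}$ gives
$$\log\mathbb Ee^{\lambda X}\le\frac{\lambda^2}{2(1-\lambda/\sqrt N)},\qquad0<\lambda<\sqrt N .$$
Chernoff's inequality and a union bound yield (3.1).

For (3.2), we use a martingale embedding as in Eldan, Mikulincer and Zhai (2020). The stochastic localization of Eldan (2013) provides random measures $\Pi_t$, obtained by adding convex quadratics to $V$, with $\Pi_0=\Pi$. Their means $a_t$, covariances $A_t$, and third central moment tensors $T_t$ satisfy
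$$da_t=A_t^{1/2}dB_t,\qquad dA_t=T_t[\,\cdot\,,\cdot\,,A_t^{-1/2}dB_t]-A_t\,dt ,$$
and the limit $a_\infty$ has law $\Pi$.

Each $\Pi_t$ satisfies $(\mathcal S_\tau)$. By Banach's theorem, the Euclidean norm of a symmetric trilinear form is attained on the diagonal. So (4.1) implies $|A_t^{-1/2}T_t[u,u,\cdot]|\le\tau\,u^\top A_tu$. Thus $M_t=e^tu^\top A_tu$ is a positive local martingale with $d\langle M\rangle_t\le\tau^2M_t^2\,dt$.

Put $\nu=2\log m$. We may assume $\nu\tau^2\le1$, since otherwise (3.2) is trivial. Itô's formula gives $\|M_t\|_{L^\nu}\le M_0e^{t/2}$. The Burkholder–Davis–Gundy inequality then gives
$$\|M_t-M_0\|_{L^\nu}\le C\tau\sqrt{\nu t}\,M_0e^{t/2}.$$
Apply this to the vectors $u_j\pm u_l$ and integrate:
$$\int_0^\infty\mathbb E\max_{j,l}\bigl|u_j^\top(A_t-e^{-t}\Sigma)u_l\bigr|\,dt\le C\tau\sqrt{\log m}.\tag{B.4}$$

Let $Q$ be the matrix with rows $u_j^\top$, and let $Z\sim\mathcal N(0,\Sigma)$. For a smooth bounded $\Phi$ on $\mathbb R^m$, set $\Phi_t(y)=\mathbb E\,\Phi(y+e^{-t/2}QZ)$. The drift of $\Phi_t(Qa_t)$ is $\frac12\langle\nabla^2\Phi_t,\,Q(A_t-e^{-t}\Sigma)Q^\top\rangle$. By (B.4),
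$$\bigl|\mathbb E\Phi(Q\upsilon)-\mathbb E\Phi(Q\bar\upsilon+QZ)\bigr|\le C\tau\sqrt{\log m}\ \sup_y\sum_{j,l}|\partial_{jl}\Phi(y)| .$$

We finish with two facts used by Chernozhukov, Chetverikov and Kato (2017). For $\delta>0$, softmax smoothing gives a function $\Phi$ with
$$\mathbf 1\{y\le b\}\le\Phi(y)\le\mathbf 1\{y\le b+\delta\},\qquad\sum_{j,l}|\partial_{jl}\Phi|\le C\delta^{-2}\log m .$$
By Nazarov's inequality, shifting all $b_j$ by $\delta$ changes the Gaussian probability by at most $C\delta\sqrt{\log m}$. Applying both facts at $b$ and $b-\delta$ bounds the left side of (3.2) by $C\tau\delta^{-2}\log^{3/2}m+C\delta\sqrt{\log m}$. Take $\delta=(\tau\log m)^{1/3}$. ∎

### B.6 Proof of Theorem 3.2

This proof uses Stein's identity and is independent of Section 4. Put $x=D(\upsilon-\upsilon^*)$, $H=D^{-1}FD^{-1}$, and $z=DF^{-1}\nabla\zeta$. Up to a constant,
$$V(x)=\tfrac12(x-z)^\top H(x-z)+\mathcal R(x),$$
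where $\mathcal R$ is the cubic Taylor remainder of $-f$. Let $Q_t=\{\|x\|_\infty\le tr\}$. On $Q_6$, condition $(\mathcal T_\infty)$ gives $\|\nabla\mathcal R\|_\infty\le18\tau r^2$ and $\|\nabla^2\mathcal R\|\le6\tau r$. Also $H\succeq I/\varkappa$.

Set $\delta=pe^{-r^2/(8\varkappa)}$ and $\varepsilon=2\delta^2/p$. Since $\varkappa\ge1$, we may assume $\delta\le0.1$. Then $r^2\ge8\varkappa$.

**Step 1: the posterior on the cube.** For $\lambda\in[0,1]$, replace $\mathcal R$ by $\lambda\mathcal R$ and restrict to $Q_6$. Call the resulting law $\pi_\lambda$ and its mean $m_\lambda$. This law is $(2\varkappa)^{-1}$-strongly log-concave, so $\pi_\lambda(\|x-m_\lambda\|_\infty>r)\le\varepsilon$.

Suppose that $\|m_\lambda\|_\infty\le3r$, so that $\pi_\lambda(Q_4^c)\le\varepsilon$. Let $\chi$ be a cutoff that equals $1$ on $Q_4$, vanishes outside $Q_5$, and is $1/r$-Lipschitz in sup-norm. Put $u=H^{-1}e_j$, so $\|u\|_1\le\varkappa$ and $u_j\ge1$. The derivative of the potential along $u$ is $x_j-z_j+\lambda\,\partial_u\mathcal R$. Integration by parts against $\chi(x)g(x_j)$ gives
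$$\bigl|\mathbb E_{\pi_\lambda}\{(x_j-z_j)g(x_j)-u_jg'(x_j)\}\bigr|\le(18\varkappa\tau r^2+8r\varepsilon)\|g\|_\infty+\varepsilon\,u_j\|g'\|_\infty .\tag{B.5}$$

With $g=1$, this improves the assumed bound to $\|m_\lambda\|_\infty\le2r$. For $\lambda=0$ the assumed bound holds by Gaussian tails. By continuity it holds for all $\lambda\le1$.

The solutions of Stein's equation for indicator functions satisfy $\|g\|_\infty\le\sqrt{\pi/2}$ and $u_j\|g'\|_\infty\le2$. By (B.5), the $j$th marginal of $\pi_1$ is within $C(\varkappa\tau r^2+r\varepsilon)$ of $\mathcal N(z_j,u_j)$. Note that $r\varepsilon\le C\sqrt\varkappa\,\delta$.

**Step 2: the mass outside the cube.** The map $x\mapsto z-H^{-1}\nabla\mathcal R(x)$ sends $Q_2$ into itself. By Brouwer's theorem, $V$ has a minimizer $\tilde x\in Q_2$. Strong convexity on $Q_6$ and convexity elsewhere give
$$\langle x-\tilde x,\nabla V(x)\rangle\ge|x-\tilde x|/r\qquad\text{for }|x-\tilde x|\ge4r .$$
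The left side is nonnegative everywhere and has posterior mean $p$. Hence $\Pi(Q_t^c)\le p/(t-2)$ for $t\ge6$.

By Prékopa's theorem, $t\mapsto\log\Pi(Q_t)$ is concave. By Step 1, its increment on $[4,6]$ is at most $2\varepsilon$. Therefore $\Pi(Q_6)\ge e^{-\varepsilon(t-6)}\Pi(Q_t)$ for $t\ge6$. Taking $t=6+p/\delta$ gives $\Pi(Q_6^c)\le3\delta$. Together with Step 1, this proves the theorem. ∎
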